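\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}[section]
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\WMin}{WMin}

\title{Irregular Limits of the Trust-Region Method for Set Optimization\\
Can Survive All Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of the trust-region method for set-valued maps given by finitely many functions assumes that the limit points are regular. In this article, we ask whether this assumption holds for generic data, and we show that it does not. We construct a nonempty $C^2$-open set of problems and initial points on which every step is accepted, the underlying vector optimization problem changes at every iteration, and the iterates converge at the rate $1/k$ to a point that is neither regular nor critical. The set contains quadratic problems whose Hessians are all arbitrarily close to the identity. The steepest descent method fails in the same way. In contrast, if the Hessians are exactly equal, then for almost every choice of the constant terms, a run whose radii stay away from zero stops at a critical point after finitely many iterations.
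\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{sop}
(\preceq^l_K)\text{--}\min_{x\in\R^n} F(x),\qquad F(x):=\{f^1(x),\dots,f^p(x)\},\tag{$\mathcal{SOP}$}
\end{equation}
where each $f^i:\R^n\to\R^m$ is of class $C^2$ and sets are compared by the lower set-less relation. Ghosh, Ghosh, Tammer and Zhao \cite{GGTZ} proposed a trust-region method for \eqref{sop}. At each iterate, it selects functions that represent the minimal elements of $F(x_k)$ and takes a step for the vector optimization problem that they form. The main convergence theorem of \cite{GGTZ} assumes that every limit point $\bar x$ is \emph{regular}. In particular, all weakly minimal elements of $F(\bar x)$ must be minimal. This condition cannot be checked before the run, so we ask:
\begin{quote}
\emph{Are the limit points of the method regular, or at least critical, for generic functions and a generic initial point?}
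\end{quote}

\subsection{Related work}
Regular points were introduced by Bouza, Quintana and Tammer \cite{BQT} for the steepest descent method. In support of the assumption, they proved that the number of minimal elements is locally constant on an open dense set \cite[Proposition 4.5]{BQT}, and they expected the remaining condition to hold almost everywhere in practice. These statements concern typical points, and not limits of typical runs. The Newton method of \cite{Newton} uses the same assumption. Recently, Raushan et al.\ \cite{HZ,Prox} reported convergence results without regularity, and those in \cite{Prox} cover the method of \cite{BQT}. By Corollary \ref{cor:sd} below, a result for that method without regularity cannot give criticality of the limit points, even for generic data.

Jamming at a noncritical point is classical \cite{Wolfe}. Sequences along which a criticality measure tends to zero while the limit is noncritical are called apocalypses in \cite{LKB}. Li \cite{Li} recently obtained convergence of stochastic subgradient methods to a nonminimizing point from an attracting cycle of a rescaled iteration. We also use a rescaled iteration. Our conclusion is analogous to Kupka's theorem that chattering in optimal control can persist under perturbation \cite{Kupka}. The idea of keeping a state bounded by feedback on its sign is familiar from sigma-delta modulation \cite{DD}. We know of no earlier study of the limits of generic runs for \eqref{sop}.

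\subsection{Motivation}
For $K=\R^m_+$, a point can be irregular only if two of the vectors $f^i(x)$ agree in some coordinate. For generic data, such points form a null set. One therefore expects a small perturbation to move a limit off this set. The most favorable test is the class of strongly convex quadratics. There the model is exact, and for $p=1$ any step interior to the trust region ends at a critical point.

\subsection{Contributions}
\begin{itemize}
\item For strongly convex quadratics, an infinite run with radii bounded away from zero has \emph{only} irregular limit points (Theorem \ref{thm:irr}).
\item If the quadratics share one Hessian, such runs occur only for a null set of constant terms (Theorem \ref{thm:common}). Here the expectation above is correct.
\item In general it is false. Our main result (Theorem \ref{thm:main}) gives an open set of problems and initial points, with $m=2$, $p=14$ and $n=19$, on which the limit is irregular and noncritical. Arbitrarily small differences between the Hessians suffice. The value $m=2$ is the least possible, since every point is regular for $m=1$.
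\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} recalls the method. Section \ref{sec:quad} treats quadratic maps. In Section \ref{sec:con}, we construct the problem and compute one step for all nearby problems. Section \ref{sec:conv} proves the main result, and Section \ref{sec:fut} lists open questions.

\section{Preliminaries and Terminologies}\label{sec:pre}

Throughout, $K=\R^m_+$, norms are Euclidean, $[p]:=\{1,\dots,p\}$, and $f^{i,l}$ is the $l$-th component of $f^i$. We write $\mathcal A\preceq^l_K\mathcal B$ if $\mathcal B\subseteq\mathcal A+K$. An element $y\in\mathcal A$ lies in $\Min\mathcal A$ if $(y-K)\cap\mathcal A=\{y\}$, and in $\WMin\mathcal A$ if $(y-\operatorname{int}K)\cap\mathcal A=\emptyset$.

\begin{definition}[\cite{BQT,GGTZ}]
Let $\omega(x):=|\Min F(x)|$. As in \cite[Algorithm 1]{GGTZ}, the \emph{partition set} $P_x$ consists of the tuples $a\in[p]^{\omega(x)}$ for which $(f^{a_j}(x))_j$ is a fixed enumeration of $\Min F(x)$. A point $x$ is
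\begin{enumerate}[(i)]
\item \emph{critical} if there are no $a\in P_x$ and $s\in\R^n$ with $\nabla f^{a_j,l}(x)^\top s<0$ for all $j,l$;
\item \emph{regular} if $\Min F(x)=\WMin F(x)$ and $\omega$ is constant near $x$.
\end{enumerate}
\end{definition}

Let $\Delta(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,\R^m\setminus(-K))$ be the oriented distance. At $x_k$, the model of $f^i$ is
$m^i(s):=\nabla f^i(x_k)^\top s+\frac12s^\top\nabla^2f^i(x_k)s$, understood componentwise. The method of \cite{GGTZ} finds a solution $(a^k,s_k)$ of
\begin{equation}\label{sub}
t_k:=\min_{a\in P_{x_k},\ \|s\|\le\Omega_k}\ \max_j\big\{\Delta(m^{a_j}(s)),\ \Delta(\nabla f^{a_j}(x_k)^\top s)\big\}.
\end{equation}
We take the stopping tolerance to be zero. Thus, the method stops if $t_k=0$, and then $x_k$ is critical. Otherwise, it accepts $x_{k+1}:=x_k+s_k$ if
\[
\rho^i_k:=\frac{-\Delta(f^i(x_k+s_k)-f^i(x_k))}{\Delta(-m^i(s_k))}\ge\eta_1\quad\text{for every entry $i$ of $a^k$}.
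\]
After a rejected step, $x_{k+1}:=x_k$ and $\Omega_{k+1}\le\gamma_2\Omega_k$ for a fixed $\gamma_2<1$. After an accepted step, the radius need not be reduced.

\begin{lemma}\label{lem:sub}
If all $\nabla^2f^{i,l}(x_k)$ are positive definite, then replacing the objective of \eqref{sub} by $\max_{j,l}m^{a_j,l}(s)$ changes neither its value nor its solutions. Moreover, if $t_k<0$, $i$ is an entry of $a^k$, and all components of $f^i$ decrease, then
\[
\rho_k^i=\min_l\big(f^{i,l}(x_k)-f^{i,l}(x_k+s_k)\big)\big/\|m^i(s_k)\|.
\]
\end{lemma}
\begin{proof}
We have $\Delta(y)=\max_ly_l$ on $-K$, both sides are positive outside $-K$, and $\Delta(y)=\|y\|$ on $K$. Also, $\nabla f^i(x_k)^\top s\le m^i(s)$ componentwise, and $s=0$ has objective value $0$. Both claims follow.
\end{proof}

\section{Trust-region method for quadratic maps}\label{sec:quad}

In this section, every $f^{i,l}$ is a strongly convex quadratic. We call a run \emph{persistent} if it is infinite and $\inf_k\Omega_k>0$.

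\begin{lemma}\label{lem:pers}
A persistent run is bounded and has infinitely many accepted steps, whose lengths tend to zero. Each limit point $\bar x$ satisfies $F(\bar x)\preceq^l_KF(x_k)$ and $\bar x\ne x_k$ for all $k$.
\end{lemma}
\begin{proof}
If only finitely many steps were accepted, then $\Omega_k\to0$. The models are exact, so an accepted step gives $F(x_{k+1})+|t_k|(1,\dots,1)\preceq^l_KF(x_k)$. It therefore lowers the coercive function $\psi:=\min_if^{i,1}$ by at least $|t_k|>0$. By strong convexity of the subproblem, $|t_k|\ge c_0\|s_k\|^2$ for a fixed $c_0>0$. This proves the first sentence. The second follows by passing to the limit, which also gives $\psi(\bar x)<\psi(x_k)$.
\end{proof}

\begin{theorem}\label{thm:irr}
Every limit point $\bar x$ of a persistent run satisfies $\Min F(\bar x)\ne\WMin F(\bar x)$.
\end{theorem}
\begin{proof}
Suppose that the two sets are equal. Take a subsequence of accepted iterations along which $x_k\to\bar x$ and $a^k=a$ is constant. Along it, $x_{k+1}\to\bar x$ as well.

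Let $i$ be an entry of $a$. Since $f^i(x_k)$ is minimal in $F(x_k)$, the limit $f^i(\bar x)$ is weakly minimal in $F(\bar x)$, and hence minimal. By Lemma \ref{lem:pers}, along a further subsequence there is an $i'$ with $f^{i'}(\bar x)\le f^i(x_{k+1})$. In the limit, minimality gives $f^{i'}(\bar x)=f^i(\bar x)$.

Thus, along a subsequence, $f^i(\bar x)\le f^i(x_{k+1})$ for all entries $i$ of $a$. For large $k$, the step $\bar x-x_k$ is then feasible and at least as good as $s_k$. The minimizer for a given $a$ is unique, so $x_{k+1}=\bar x$. This contradicts Lemma \ref{lem:pers}.
\end{proof}

\begin{theorem}\label{thm:common}
Let $f^{i,l}(x)=\frac12(x-c^{i,l})^\top H(x-c^{i,l})+b^{i,l}$ with $H$ positive definite. Fix $H$, the centers $c^{i,l}$, the point $x_0$, and a countable set from which the radii are taken. For all $b\in\R^{pm}$ outside a countable union of hyperplanes, no run from $x_0$ is persistent.
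\end{theorem}
\begin{proof}
For a given point, tuple and radius, the step does not depend on $b$. Hence, all iterates lie in a countable set $X$ that is independent of $b$.

Consider a persistent run, and use the inner product given by $H$. Late accepted steps are interior to the trust region. For such a step, the optimality condition says that $x_{k+1}$ is a convex combination of centers $c^{i,l}$ whose model values $\langle x_k-c^{i,l},s_k\rangle_H+\frac12\|s_k\|_H^2$ all equal $t_k$. So $s_k$ is orthogonal to the affine hull of these centers, and $x_{k+1}$ is the projection of $x_k$ onto this hull. There are finitely many affine hulls of centers.

We now use the standard Fej\'er argument. Let $\bar x$ be a limit point, and choose $r>0$ so that each hull not containing $\bar x$ has distance more than $2r$ from it. Choose $k_0$ so that $\|x_{k_0}-\bar x\|_H<r$ and all accepted steps from $k_0$ on are interior and shorter than $r$. By induction, each of these steps projects onto a hull through $\bar x$ and does not increase the distance to $\bar x$. Hence, $x_k\to\bar x$.

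These steps are orthogonal to the intersection $L$ of all hulls through $\bar x$, so $\bar x$ is the projection of $x_{k_0}\in X$ onto $L$. Therefore, $\bar x$ lies in a countable set independent of $b$. By Theorem \ref{thm:irr}, $f^{i,l}(\bar x)=f^{i',l}(\bar x)$ for some $i\ne i'$ and some $l$. Each such equation confines $b$ to a hyperplane.
\end{proof}

\section{Construction of the problem}\label{sec:con}

Our map has ten functions that are always minimal and four \emph{brakes} that are close to being dominated. A brake enters the subproblem only while it is minimal. It then blocks the good descent direction, so that the step runs almost parallel to one coordinate axis $z$. Brakes $1,2$ send $z$ up to about $w$, and brakes $3,4$ send it down to about $-w$, where $w>0$ is small. Each stroke changes the other coordinates $y$ by $O(w^2)$. These changes record the errors of the current configuration. Small terms bilinear in $z$ and $y$ feed them back, which corrects the errors and reduces $w$.

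\subsection{The reference map}
Let $\sigma_1=\sigma_2:=1$ and $\sigma_3=\sigma_4:=-1$. A \emph{mode} is a nonempty subset $S$ of $\{1,2\}$ or of $\{3,4\}$, and $\sigma_S$ is the common sign of its elements. Let $\mathcal M$ be the set of the six modes. Put $\mu_{jS}:=0$ if $\sigma_j\ne\sigma_S$. The other numbers $\mu_{jS}$ are given in the table below, in which $j\in\{1,3\}$. We also put
\[
D_{jS}:=80-2\mu_{jS}\ \text{ if } j\in S,\qquad D_{jS}:=40\sigma_j\sigma_S-\mu_{jS}\ \text{ if } j\in[4]\setminus S.
\]
\[
\begin{array}{c|ccc}
S&\{j,j+1\}&\{j\}&\{j+1\}\\\hline
(\mu_{jS},\mu_{j+1,S})&(19,21)&(19,10)&(4,16)\\
(D_{jS},D_{j+1,S})&(42,38)&(42,30)&(36,48)
\end{array}
\]
Thus, $D_{jS}=-40$ if $\sigma_j\ne\sigma_S$. Moreover,
\begin{equation}\label{twelve}
\mu_{jS}>12\ \text{ if } j\in S,\qquad \mu_{jS}<12\ \text{ if } j\notin S.
\end{equation}

Let $G:=4000$. We fix small positive constants $\delta$, $\epsilon\le\delta$ and $\kappa$, in this order. All constants implied by $O(\cdot)$ are absolute.

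Write $x=(v,y,z)\in\R\times\R^{17}\times\R$. The coordinates $y_\nu$ of $y$ are $y_1,\dots,y_5$ and $y_S^+,y_S^-$ for $S\in\mathcal M$. For $j\in[4]$, define the linear forms
\begin{align*}
\Sigma_S(y)&:=y_S^++y_S^-,\qquad W_S(y):=4\sigma_S(y_S^--y_S^+),\qquad w^\circ(y):=-\kappa\sum_SW_S(y),\\
A_j^\circ(y)&:=\sigma_jw^\circ(y)-\kappa G\sigma_j\big(2\Sigma_{\{j\}}(y)-W_{\{j\}}(y)\big),\\
B_j^\circ(y)&:=20\sigma_jw^\circ(y)-\kappa G\sigma_j\Big(\tfrac12y_j+\sum_{S\ni j}\big(\mu_{jS}\Sigma_S(y)-20W_S(y)\big)\Big),\\
c(y)&:=\sum_S\Big(36+\sum_{i\in S}(\mu_{iS}-12)\Big)\Sigma_S(y)+\tfrac12\sum_{i=1}^5y_i,
\end{align*}
and the $28$ quadratics
\begin{align*}
q&:=\tfrac12\|x\|^2+v,\qquad q_\nu:=q-\epsilon y_\nu,\\
r_\pm&:=q-\epsilon\Big(v+4\sum_Sy_S^\pm\pm\tfrac12z\,w^\circ(y)\Big),\\
u_j&:=q-\epsilon\Big(\tfrac12y_j+\sum_S\mu_{jS}\Sigma_S(y)-zB_j^\circ(y)\Big),\\
g_j&:=q-2v+\epsilon^2c(y)-2zA_j^\circ(y).
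\end{align*}
Each of them vanishes at $0$ and has Hessian $I+O(\kappa)$, with $(z,z)$-entry equal to $1$.

We call the twenty functions $q,q_\nu,r_\pm$ \emph{permanent}. (The coordinate $y_5$ only makes their number even.) List them as $\phi_1,\dots,\phi_{20}$ with $\phi_{2j-1}=q_j$ for $j\in[4]$. The reference map $F^\circ$ is given by
\begin{equation}\label{map}
f^i:=(\phi_{2i-1}+10i,\ \phi_{2i}-10i),\ i\in[10],\qquad
f^{10+j}:=(u_j+10j,\ g_j-10j+1),\ j\in[4].
\end{equation}

\subsection{Coordinates for a perturbed map}
Let $\mathcal F$ be the space of $14$-tuples of $C^2$ maps $\R^{19}\to\R^2$, with the topology of $C^2$-convergence on the closed unit ball. For $F\in\mathcal F$, we define $q,q_\nu,r_\pm,u_j,g_j$ by reading \eqref{map} backwards. From now on, $(F,x)$ is near $(F^\circ,0)$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $(F,x)\to(F^\circ,0)$ with $\delta,\epsilon,\kappa$ fixed.

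Put $h_j:=(u_j-q_j)/\epsilon$. All $28$ functions are smaller than $1/4$ in absolute value at $x$. So the $14$ vectors $f^i(x)$ are distinct, and only $f^j(x)$ and $f^{10+j}(x)$ can be comparable. The latter has the larger second coordinate. Hence, $P_x$ is a singleton, and
\begin{equation}\label{min}
\Min F(x)=\{f^i(x):i\in[10]\}\cup\{f^{10+j}(x):h_j(x)<0\}.
\end{equation}
If $h_j(x)=0$, then $f^{10+j}(x)$ is weakly minimal but not minimal.

Let $d(x)$ be the unique vector with $z$-component $1$ that is orthogonal to $\nabla q(x)$ and to all $\nabla q_\nu(x)$. Define
\[
\pi_\phi:=\nabla\phi^\top d,\qquad \tilde y_\nu:=\frac{q-q_\nu}{\epsilon},\qquad Z:=\frac{\pi_{r_+}+\pi_{r_-}}{2\epsilon},\qquad\Psi:=(q,\tilde y,Z).
\]
For $F=F^\circ$, we have $d=(-z/(1+v),0,1)$, $\tilde y=y$, $Z=z/(1+v)$, and
\begin{equation}\label{slope0}
\pi_{r_\pm}=\epsilon\big(Z\mp\tfrac12w^\circ(y)\big),\qquad\pi_{u_j}=\epsilon B_j^\circ(y),\qquad\pi_{g_j}=2Z-2A_j^\circ(y).
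\end{equation}
In particular, $\Psi(0)=0$ and $\Psi'(0)=I$ in this case. As $F\to F^\circ$, the functions $\pi_\phi$ and $\Psi$ converge in $C^1$ near $0$. Thus, for $F$ near $F^\circ$, the map $\Psi$ is a uniformly bi-Lipschitz $C^1$ chart on a fixed ball about $0$, and its image contains a fixed cube about $0$. Let $x^\flat:=\Psi^{-1}(q(x),\tilde y(x),0)$ and
\[
w(x):=\frac{\pi_{r_-}(x^\flat)-\pi_{r_+}(x^\flat)}{\epsilon},\qquad A_j(x):=-\tfrac12\pi_{g_j}(x^\flat),\qquad B_j(x):=\frac{\pi_{u_j}(x^\flat)}{\epsilon}.
\]
These quantities are continuous in $(F,x)$, and $w=o(1)$. Comparison with \eqref{slope0} gives two facts.
\begin{enumerate}
\item[(C1)] The quantities $w,A_j,B_j$ are $C^1$ functions of $(q,\tilde y)$ alone. As $F\to F^\circ$, they converge in $C^1$ to $w^\circ(\tilde y),A_j^\circ(\tilde y),B_j^\circ(\tilde y)$.
\item[(C2)] We have $\pi_q=\pi_{q_\nu}=0$ and, by the mean value theorem in the variable $Z$,
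\[
\pi_{r_\pm}=\epsilon(Z\mp\tfrac12w)+o(1)Z,\quad\pi_{u_j}=\epsilon B_j+o(1)Z,\quad\pi_{g_j}=2Z-2A_j+o(1)Z.
\]
\end{enumerate}

\begin{definition}
For $w>0$, put $\hat Z:=Z/w$, $\hat A_j:=A_j/w$, $\hat B_j:=B_j/w$ and $\xi_j:=h_j/w^2$. The two \emph{errors} of brake $j$ are $\hat A_j-\sigma_j$ and $\hat B_j-20\sigma_j$. The point $x$ is \emph{admissible with mode} $S\in\mathcal M$ if
\[
w>0,\qquad\{j:\xi_j<0\}=S,\qquad\max_j|\xi_j|\le100,\qquad|\hat Z+\sigma_S|\le2\delta,
\]
and all eight errors are at most $\delta$ in absolute value.
\end{definition}

\subsection{Calculation of the trust-region step}
At an admissible point, \eqref{min} shows that the subproblem involves the permanent functions and $u_j,g_j$ for $j\in S$. We call these functions \emph{present}, and write $m_\phi$ for the model of $\phi$.

\begin{lemma}\label{lem:step}
Let $x$ be admissible with mode $S$, and let $i\in S$ minimize $\sigma_S\hat A_i$. There is a number $z^*=\hat A_i+O(\epsilon^2)$ with the following property. Put $\zeta:=z^*-\hat Z$, $V:=-z^*\zeta$,
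\begin{equation}\label{sol}
Y_S^\pm:=\tfrac14(z^*\mp\tfrac12)\zeta,\qquad Y_j:=(2\hat B_j-\mu_{jS}z^*)\zeta\ \text{ for } j\in S,
\end{equation}
and let all other coordinates of $Y\in\R^{17}$ be zero. Then the minimizer of $\max_{\phi\text{ present}}m_\phi$ over $\R^{19}$ is
\[
s=w\,(\zeta+o(1))\,d(x)+w^2\big(V+\hat Z\zeta+o(1),\ Y+o(1),\ 0\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Rescaling.} For the moment, regard $(V,Y,\zeta)$ as free variables, and substitute $s=w\zeta d(x)+w^2(V+\hat Z\zeta,Y,0)$. This is a linear bijection. We have $d=(0,0,1)+o(1)$ and $d^\top\nabla^2\phi\,d=1+o(1)$, and each gradient tends to that of the reference function at $0$. With (C2), we obtain for all $28$ functions, uniformly on bounded sets,
\begin{equation}\label{resc}
w^{-2}m_\phi(s)=\hat Z\zeta+\tfrac12\zeta^2+L_\phi+o(1),
\end{equation}
where
\begin{gather*}
L_q=V,\qquad L_{q_\nu}=V-\epsilon Y_\nu,\qquad L_{r_\pm}=V-\epsilon R_\pm,\qquad L_{u_j}=V-\epsilon R_j,\\
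L_{g_j}=-V+\epsilon^2c(Y)-2\hat A_j\zeta,\\
R_\pm:=V+4\sum_{S'}Y_{S'}^\pm\pm\tfrac12\zeta,\qquad R_j:=\tfrac12Y_j+\sum_{S'}\mu_{jS'}\Sigma_{S'}(Y)-\hat B_j\zeta.
\end{gather*}
We show that $\Phi:=\hat Z\zeta+\frac12\zeta^2+\max_{\phi\text{ present}}L_\phi$ has the point in the statement as its unique minimizer.

\emph{Step 2: A lower bound.} Let $\lambda:=9-3|S|>0$. Comparing coefficients and using \eqref{twelve}, we find
\[
c(Y)=\lambda(R_++R_--2V)+\sum_{j\in S}(R_j+\hat B_j\zeta)+\sum_{S'\ne S}\ \sum_{j\in S\triangle S'}|\mu_{jS'}-12|\,\Sigma_{S'}(Y)+\tfrac12\sum_{j\in[5]\setminus S}Y_j.
\]
Let $\mathcal T$ consist of $r_\pm$, the $u_j$ with $j\in S$, and those $q_\nu$ for which $Y_\nu$ is not listed in \eqref{sol}. The identity says that, for certain positive numbers $\ell_\phi$ depending only on $S$,
\[
\epsilon^2c(Y)=\epsilon\sum_{\phi\in\mathcal T}\ell_\phi(V-L_\phi)-2\epsilon^2\lambda V+\epsilon^2\sum_{j\in S}\hat B_j\zeta.
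\]
Consequently,
\begin{equation}\label{dual}
L_{g_i}+\epsilon\sum_{\phi\in\mathcal T}\ell_\phi L_\phi+\Big(1+2\epsilon^2\lambda-\epsilon\sum_{\phi\in\mathcal T}\ell_\phi\Big)L_q=-(2+2\epsilon^2\lambda)\,z^*\zeta,
\end{equation}
where
\[
z^*:=\frac{2\hat A_i-\epsilon^2\sum_{j\in S}\hat B_j}{2+2\epsilon^2\lambda}=\hat A_i+O(\epsilon^2).
\]
For small $\epsilon$, the weights on the left of \eqref{dual} are positive, and their sum is $2+2\epsilon^2\lambda$. Hence,
\[
\Phi\ge(\hat Z-z^*)\zeta+\tfrac12\zeta^2\ge-\tfrac12(z^*-\hat Z)^2.
\]
Equality throughout forces $\zeta=z^*-\hat Z$ and $L_\phi=-z^*\zeta$ for $\phi\in\mathcal T\cup\{q\}$. The only solution of these equations is the point in the statement.

\emph{Step 3: The bound is attained.} At that point, \eqref{dual} gives $L_{g_i}=V$. By admissibility, $z^*=\sigma_S+O(\delta)$ and $\zeta=2\sigma_S+O(\delta)$. Therefore,
\begin{equation}\label{nominal}
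Y_S^\pm=\tfrac12\mp\tfrac14\sigma_S+O(\delta)>0,\qquad Y_j=80-2\mu_{jS}+O(\delta)>0\quad(j\in S).
\end{equation}
Also, $L_{g_j}-L_{g_i}=-2(\hat A_j-\hat A_i)\zeta\le0$ for $j\in S$, by the choice of $i$. Since $\epsilon\le\delta$, we conclude that
\begin{equation}\label{slack}
0\le V-L_\phi=O(\delta)\quad\text{for every present }\phi.
\end{equation}
So the lower bound is attained.

\emph{Step 4: Passing to the limit.} If convex functions converge locally uniformly to a convex function with a unique minimizer, then their minimizers converge to it. Any sequence of admissible pairs tending to $(F^\circ,0)$ has a subsequence on which $S$ and $i$ are constant and $(\hat Z,\hat A,\hat B)$ converges. We apply this fact to \eqref{resc} along the subsequence. As $(V,Y,\zeta)$ in the statement is continuous in $(\hat Z,\hat A,\hat B)$, the lemma follows.
\end{proof}

\subsection{Reduction ratio and update of the state}
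Fix $\eta_1\in(0,1/\sqrt2)$ and $\Omega_{\min}>0$. A prime now denotes a value at $x+s$.

\begin{lemma}\label{lem:upd}
If $\delta,\epsilon,\kappa$ are small enough, then $(F^\circ,0)$ has a neighborhood $\mathcal V$ with the following property. Let $(F,x)\in\mathcal V$, let $x$ be admissible with mode $S$, and let the radius be at least $\Omega_{\min}$. Then $1\le|\zeta|\le3$, and:
\begin{enumerate}[(i)]
\item The step $s$ of Lemma \ref{lem:step} solves \eqref{sub} and is accepted. We have $w\le\|s\|\le3w$, and the optimal value lies in $[-3w^2,-w^2]$.
\item $\kappa w^2\le w-w'\le3\kappa w^2\le w/2$, $\ \|(q',\tilde y')-(q,\tilde y)\|=O(w^2)$, and $|\hat Z'-\sigma_S|\le2\delta$.
\item $|\xi_j'-\xi_j-D_{jS}|\le0.1$ for all $j\in[4]$.
\item For each error $e$ of a brake $j$, there is $\chi\in\{0,1\}$, with $\chi=1$ if $S=\{j\}$, such that
\[
\big|\,e'-e-\kappa w(1-G\chi)|\zeta|\,e\,\big|\le\kappa w\delta.
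\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|\zeta|=2+O(\delta)$ and $\|s\|=w(|\zeta|+o(1))<\Omega_{\min}$. So $s$ solves \eqref{sub} by Lemma \ref{lem:sub}. Each Hessian varies by $o(1)$ along the step. Hence, \eqref{resc} gives, for all $28$ functions,
\begin{equation}\label{change}
\phi(x+s)-\phi(x)=m_\phi(s)+o(1)w^2=w^2\big(-\tfrac12\zeta^2+L_\phi-V+o(1)\big).
\end{equation}

(i) By \eqref{slack}, the actual and predicted changes of every present function are $w^2(-2+O(\delta)+o(1))$. By Lemma \ref{lem:sub}, every ratio is $1/\sqrt2+O(\delta)+o(1)>\eta_1$.

(ii) By \eqref{change}, $q'-q=O(w^2)$ and $\tilde y'-\tilde y=w^2(Y+o(1))$. From \eqref{sol},
\begin{equation}\label{read}
W_S(Y)=|\zeta|,\qquad2\Sigma_S(Y)=z^*\zeta,\qquad\tfrac12Y_j+\mu_{jS}\Sigma_S(Y)=\hat B_j\zeta\quad(j\in S),
\end{equation}
while $W_{S'}(Y)=\Sigma_{S'}(Y)=0$ for $S'\ne S$. Thus, (C1) gives $w'-w=-\kappa w^2(|\zeta|+o(1))$, and in particular $w'/w=1+o(1)$. Since $\nabla Z=(0,0,1)+o(1)$, we have $Z'-Z=w(\zeta+o(1))$. So $\hat Z'=z^*+o(1)=\hat A_i+O(\epsilon^2)+o(1)$, which is within $2\delta$ of $\sigma_S$.

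(iii) By \eqref{change}, $h_j'-h_j=w^2(Y_j-R_j+o(1))$. As $\xi_j$ is bounded, $\xi'_j-\xi_j=Y_j-R_j+o(1)$. If $j\in S$, then $R_j=0$ and $Y_j=D_{jS}+O(\delta)$ by \eqref{nominal}. If $j\notin S$, then $Y_j=0$ and $-R_j=\hat B_j\zeta-\mu_{jS}\Sigma_S(Y)=D_{jS}+O(\delta)$.

(iv) By \eqref{read},
\begin{align*}
(A_j^\circ-\sigma_jw^\circ)(Y)&=-\kappa G|\zeta|(z^*-\sigma_j)&&\text{if } S=\{j\},\\
(B_j^\circ-20\sigma_jw^\circ)(Y)&=-\kappa G|\zeta|(\hat B_j-20\sigma_j)&&\text{if } j\in S,
\end{align*}
and each left side is zero for the other modes. Let $\chi=1$ in the displayed cases and $\chi=0$ otherwise. For $S=\{j\}$, we have $z^*=\hat A_j+O(\epsilon^2)$. So (C1) gives, for either error,
\[
e'w'-ew=-\kappa w^2\big(G\chi|\zeta|e+O(\epsilon^2)+o(1)\big).
\]
The claim follows from $e'-e=\big((e'w'-ew)-e(w'-w)\big)/w'$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Over two successive steps of opposite sign, each of the pairs $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$ moves approximately by an entry of the last row of the table, minus $(40,40)$. The next lemma shows that this motion always leaves a brake available, and that it uses every mode regularly.

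\begin{lemma}\label{lem:plane}
Let $\mathcal D:=\{(\alpha,\beta):-6<\alpha<3,\ \beta<9,\ 3\alpha+2\beta>-34,\ \min\{\alpha,\beta\}<0\}$. Consider a finite or infinite sequence that starts in $\mathcal D$. Suppose that its increment at $(\alpha,\beta)$ is, up to an error of at most $0.2$ in each coordinate,
\[
\text{\rm(I)}\ (2,-2)\ \text{ if }\alpha,\beta<0,\qquad\text{\rm(II)}\ (2,-10)\ \text{ if }\alpha<0\le\beta,\qquad\text{\rm(III)}\ (-4,8)\ \text{ if }\beta<0\le\alpha.
\]
Then the sequence stays in $\mathcal D$, and each case occurs among any $100$ consecutive terms.
\end{lemma}
\begin{proof}
In case (I), the new point has $-4.2<\alpha<2.2$ and $\beta<0$, and $3\alpha+2\beta$ has grown by at least $1$. In case (II), it has $-4.2<\alpha<2.2$ and $-10.2\le\beta<-0.8$, so $3\alpha+2\beta>-33$. In case (III), it has $-4.2\le\alpha<-0.8$ and $\beta<8.2$, and $3\alpha+2\beta$ has grown by at least $3$. So $\mathcal D$ is invariant.

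The form $-3\alpha-\beta$ grows by at least $1$ in cases (II) and (III). The same holds for $3\alpha+2\beta$ in cases (I) and (III), and for $\alpha$ in cases (I) and (II). Since $\beta>-21.5$ on $\mathcal D$, each of these forms varies by at most $61$ on $\mathcal D$. Hence, no case can be absent from $100$ consecutive terms.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eta_1\in(0,1/\sqrt2)$, $\Omega_{\min}>0$ and $\tau>0$. There is an open set $\mathcal U\subseteq\mathcal F\times\R^{19}$ with the following properties. It contains a pair $(F,x_0)$ in which every $f^{i,l}$ is quadratic and $\|\nabla^2f^{i,l}-I\|<\tau$. For any $(F,x_0)\in\mathcal U$, consider a run with $\Omega_0\ge\Omega_{\min}$ in which the radius after an accepted step is at least $\Omega_{\min}$. Then:
\begin{enumerate}[(a)]
\item The run is infinite, every step is accepted, and the set of entries of $a^k$ changes at every iteration.
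\item The iterates converge to a point $\bar x$. The numbers $k\|x_k-\bar x\|$, $k\|s_k\|$ and $k^2|t_k|$, $k\ge1$, lie between two positive constants that depend on $(F,x_0)$.
\item The point $\bar x$ is neither regular nor critical. Moreover, there is $\hat x$ with
\[
F(\hat x)+(\tfrac14,\tfrac14)\preceq^l_KF(\bar x)\preceq^l_KF(x_k)\quad\text{for all }k.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose the constants as in Lemma \ref{lem:upd}, with $\kappa$ so small that the Hessians of $F^\circ$ are within $\tau$ of $I$. Let $\xi^0:=(-1,-1,39,39)$. Let $\mathcal U$ consist of the pairs $(F,x_0)$ in a sufficiently small open neighborhood of $(F^\circ,0)$ at which
\[
w>0,\qquad|\hat Z+1|<\delta,\qquad\max_j|\xi_j-\xi_j^0|<0.1,
\]
and all errors are less than $\delta/4$ in absolute value. This set is open.

To find a quadratic member, take a small $\gamma>0$ and modify $F^\circ$ as follows. Add $\mp\frac12\epsilon\gamma z$ to $r_\pm$, add $-2\sigma_j\gamma z$ to $g_j$, and add $\epsilon(20\sigma_j\gamma(z+\gamma)+\gamma^2\xi_j^0)$ to $u_j$. The Hessians do not change. At $x_0:=(0,0,-\gamma)$, we have $w=\gamma$, $\hat Z=-1$ and $\xi=\xi^0$, and all errors vanish.

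Now let $(F,x_0)\in\mathcal U$ be arbitrary, and put $w_k:=w(x_k)$. By the \emph{working pair} of iteration $k$, we mean $(\xi_1,\xi_2)$ if $k$ is even and $(\xi_3,\xi_4)$ if $k$ is odd.

\medskip\noindent
\emph{Claim. For every $k$, we have $(F,x_k)\in\mathcal V$, the point $x_k$ is admissible with a mode $S_k$ of sign $(-1)^k$, and the working pair lies in $\mathcal D$.}

\medskip
This holds for $k=0$. Suppose that it holds for $0,\dots,k-1$, so that Lemma \ref{lem:upd} applies to these iterations.

\emph{Step 1: Location.} By Lemma \ref{lem:upd}(ii), $w_0>\dots>w_k>0$ and $\sum_{l<k}w_l^2\le w_0/\kappa$. Hence, $(q,\tilde y)$ has moved by $O(w_0/\kappa)$ in total, and $|Z(x_k)|\le2w_0$. Since $\Psi$ is bi-Lipschitz, $\|x_k-x_0\|=O(w_0/\kappa)$, independently of $k$. As $w_0=o(1)$, we get $(F,x_k)\in\mathcal V$ if the neighborhood defining $\mathcal U$ is small enough.

\emph{Step 2: Mode.} The working pair of iteration $k-1$ was in $\mathcal D$, so its coordinates were in $(-21.5,9)$. By Lemma \ref{lem:upd}(iii), they grow by amounts in $[29.9,48.1]$. Thus, they lie in $(0,100)$ at $x_k$.

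Consider the working pair of iteration $k$. For $k=1$, its coordinates are within $0.2$ of $-1$. For $k\ge2$, it was in $\mathcal D$ at $x_{k-2}$ and has since made one move of Lemma \ref{lem:plane}. In both cases, it lies in $\mathcal D$. Therefore, $S_k:=\{j:\xi_j(x_k)<0\}$ is a mode of sign $(-1)^k$. Lemma \ref{lem:upd}(ii) gives $|\hat Z(x_k)+\sigma_{S_k}|\le2\delta$.

\emph{Step 3: Errors.} Let $T:=200$. By Lemma \ref{lem:plane}, applied to both pairs, every mode occurs among any $T$ consecutive iterations in $0,\dots,k-1$. Let $e_l$ be the value at $x_l$ of an error of brake $j$. Suppose that $e_k>\delta$; the case $e_k<-\delta$ is symmetric.

By Lemma \ref{lem:upd}(ii) and (iv), one step changes $e_l$ and $\log w_l$ by $O(\kappa w_0)$. Since $w_0$ is small and $|e_0|<\delta/4$, it follows that $k>T$ and
\[
\delta/2\le e_l\le\delta,\qquad w_{k-T}/2\le w_l\le w_{k-T}\qquad(k-T\le l<k).
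\]
The mode $\{j\}$ occurs for at least one such $l$. Summing Lemma \ref{lem:upd}(iv) over these $l$ gives
\[
e_k-e_{k-T}\le\kappa w_{k-T}\big(3T\delta+T\delta-G\delta/4\big)=-200\,\kappa w_{k-T}\,\delta<0.
\]
This contradicts $e_k>\delta\ge e_{k-T}$, and the claim is proved.

\medskip
Statement (a) now follows from Lemma \ref{lem:upd}(i), from \eqref{min}, and from the alternation of the signs of $S_k$.

By Lemma \ref{lem:upd}(ii), $\kappa\le1/w_{k+1}-1/w_k\le6\kappa$, so $w_k$ has exact order $1/k$. Since $\sum_{l\ge k}w_l^2\le w_k/\kappa$, the sequence $(q,\tilde y)(x_k)$ converges with error $O(w_k/\kappa)$. Moreover, $w_k/2\le|Z(x_k)|\le2w_k$. As $\Psi$ is bi-Lipschitz, $x_k$ converges to a point $\bar x$, and $\|x_k-\bar x\|$ has exact order $w_k$. With Lemma \ref{lem:upd}(i), this proves (b).

Finally, $|h_j(x_k)|\le100w_k^2$ gives $h_j(\bar x)=0$ for all $j$. So all four brakes are weakly minimal but not minimal at $\bar x$, and $\bar x$ is not regular. By \eqref{min}, only $f^1(\bar x),\dots,f^{10}(\bar x)$ are minimal. Every permanent function has $v$-derivative at least $1-\epsilon-o(1)>0$ at $\bar x$. Hence, the direction $(-1,0,0)$ shows that $\bar x$ is not critical. From $\bar x$ to $\hat x:=\bar x-(\frac12,0,0)$, every permanent function decreases by at least $\frac38-\frac\epsilon2-o(1)>\frac14$. This gives the first relation in (c). The second holds because $F(x_{k+1})\preceq^l_KF(x_k)$ for all $k$.
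\end{proof}

The steepest descent method of \cite[Algorithm 1]{BQT}, with the scalarizing vector $(1,1)$, minimizes $\max_{j,l}\nabla f^{a_j,l}(x_k)^\top s+\frac12\|s\|^2$ over $P_{x_k}\times\R^n$. It takes the full step if $\phi(x_k+s)-\phi(x_k)\le\beta\,\nabla\phi(x_k)^\top s$ for all selected components $\phi$, where $\beta$ is the Armijo constant.

\begin{cor}\label{cor:sd}
Let $\beta\in(0,\frac12)$. The set $\mathcal U$ can be chosen so that the steepest descent method always takes the full step and satisfies (a)--(c), with $t_k$ the value of its subproblem.
\end{cor}
\begin{proof}
Replacing the model Hessians by $I$ leaves \eqref{resc} unchanged. Hence, Lemma \ref{lem:step} and \eqref{change} remain valid, and $\nabla\phi(x)^\top s=w^2(-\zeta^2+L_\phi-V+o(1))$. For present $\phi$, \eqref{slack} gives
\[
\phi(x+s)-\phi(x)-\beta\,\nabla\phi(x)^\top s\le w^2\big(-(\tfrac12-\beta)\zeta^2+o(1)\big)<0.
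\]
So the full step is taken, and the rest of the proof is unchanged.
\end{proof}

\begin{note}
The bound on $\eta_1$ is natural. For exact models and $m=2$, Lemma \ref{lem:sub} gives $\rho_k^i\le1/\sqrt2$, so a larger threshold rejects every step. The experiments of \cite{GGTZ} use $\eta_1=10^{-3}$ and $\beta=10^{-4}$.
\end{note}

\begin{note}
Membership in $\mathcal U$ depends only on the restriction of $F$ to the unit ball. By modifying $F$ outside this ball, we can make every component coercive, with bounded gradient and Hessian. Then Assumptions 4.1--4.4 of \cite{GGTZ} hold. Thus, the regularity hypothesis in the final theorem of \cite[Section 4]{GGTZ} can be neither dropped nor replaced by a genericity hypothesis on the data.
\end{note}

\section{Future directions}\label{sec:fut}
The following questions remain open.
\begin{enumerate}[(i)]
\item We have not tried to minimize $n=19$ and $p=14$. What are the least values for which irregular limits survive perturbation?
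\item Our proof gives no useful estimate of the size of $\mathcal U$. How often does this behavior occur for random problems?
\item Our results use the ordering cone $\R^m_+$. Do Theorems \ref{thm:common} and \ref{thm:main} have analogues for nonpolyhedral cones?
\end{enumerate}

\end{document}
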